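# Short Convergence Proofs for Decentralized Learning with Partial Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In DeepPrivacy, the decentralized learning (DL) framework of Ching *et al.*, only some devices add noise for differential privacy (DP). Its convergence theorem consists of a bound with DP noise and a comparison bound without it, and the published derivation takes several pages. In this paper, we prove the DP bound in a few lines, under the assumptions, learning rate, and noise level specified in the original appendix. The proof needs no descent lemma and no estimate of the disagreement among devices. We then give a short proof of a more informative bound, which holds for all learning rates up to $1/L$ and all prescribed noise levels. Last, we show that the noise-free bound is false as printed, and we prove it with the missing variance terms restored.**

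***Index Terms*—Decentralized Learning, Differential Privacy, Non-convex Optimization, Spectral Gap**

## I. Introduction

DL trains a model on a network of devices that exchange parameters with their neighbors. Ching *et al.* [1] allow two devices without a social relation to communicate when both add DP noise. Such links can enlarge the spectral gap of the network, but the noise disturbs the training. Their main result, [1, Theorem 1], describes this trade-off by two inequalities, one with DP noise and one without.

A new proof faces three challenges. 1) *Length of the consensus analysis.* The original argument expands the disagreement among devices over all past rounds, bounds it by past gradients, and solves the resulting coupled inequalities. 2) *Two update rules.* The pseudocode and the appendix of [1] use different recursions. 3) *Omitted terms.* The original derivation omits the cross terms in one squared sum and later discards two terms that do not decay with time. It therefore cannot simply be shortened.

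Our contributions are as follows.

- We prove the DP inequality of [1, Theorem 1] in its printed form, for both update rules, from Jensen's inequality and a Lipschitz estimate (Theorem 1).
- We prove an explicit bound for general learning rates and noise levels (Theorem 2). Its consensus analysis is one scalar inequality.
- We do not prove the noise-free inequality as printed, because it is false (Example 1). Corollary 1 is the corrected statement. We also show that the DP inequality needs the noise level of the original appendix, or some similar lower bound on the noise (Examples 1 and 2).

No lemma of [1] and no other convergence theorem is used.

## II. Related Work

### A. Convergence of Non-convex DL

Lian *et al.* analyze decentralized stochastic gradient descent (SGD) by combining a descent inequality with an expansion of the consensus error [2]. The appendix of [1], which is the only earlier argument for its theorem that we know of, follows their scheme. Koloskova *et al.* use a descent lemma and a consensus recursion to treat changing topologies, and prove a lower bound for heterogeneous data [3]. Takezawa *et al.* refine the sampling term by using the whole spectrum [4]. The noise-free rate in Corollary 1 is thus known, but these works do not treat DP noise.

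### B. DL with Perturbed Messages

Tang *et al.* study unbiased compression errors in the exchanged models [5], which is the closest setting to Theorem 2. Zhu *et al.* [6] and Fan *et al.* [7] obtain DP guarantees and convergence rates with variance reduction or bias correction. Their algorithms differ from DeepPrivacy.

### C. Proof Techniques

The descent step in Theorem 2 is the standard one of Ghadimi and Lan [8], applied to the network average as in [2]. Bounding a norm of a whole sequence in terms of itself is the small-gain idea that Nedić *et al.* use in distributed optimization [9]. Time-averaged consensus bounds also appear in [10], where they are obtained by iterating a recursion. Theorem 2 combines these ideas so that no recursion has to be solved. Theorem 1 needs none of them.

## III. Preliminaries

### A. Decentralized Learning (DL)

There are $n\ge2$ devices, and the objective

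$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi),\qquad x\in\mathbb R^d,\tag{1}$$

has a minimizer $x^*$. The communication matrix $\mathcal A$ is symmetric and doubly stochastic, with spectral gap $\delta=1-\max\{|\lambda_2|,|\lambda_n|\}>0$. The lazy Metropolis matrix of a connected topology, used in [1], is such a matrix. We keep the three assumptions of [1].

**Assumption 1.** Stochastic gradients are unbiased and, for all $i$ and $x$,

$$\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\varsigma^2,\qquad \mathbb E\|\nabla F_i(x,\xi)\|^2\le G^2.$$

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** Every device starts at $0$.

### B. Differential Privacy (DP)

In round $t$, each of the $\varphi n$ DP devices draws $w_i^t\sim\mathcal N(0,\phi_t^2I_d)$, and the other devices set $w_i^t=0$. As in the convergence proof of [1], the levels $\phi_t$ are deterministic and all noises and samples are independent.

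Following that proof, we put $\mathcal U=\sum_{t<T}\phi_t^2$. The main text of [1] also sums over the devices. This only enlarges $\mathcal U$, so our upper bounds cover both conventions.

For learning rate $\gamma$ and privacy budget $(\epsilon,\delta_p)$, [1, Appendix A] uses the sensitivity $2\gamma G$ and sets

$$\phi_t=\kappa\gamma G,\qquad \kappa=\frac{2\sqrt{2\log(1.25/\delta_p)}}{\epsilon}.\tag{2}$$

Line 7 of the pseudocode in [1] has the sampled gradient norm in place of $G$. That variant is treated in Example 2 and Appendix D.

## IV. The DL Framework & Convergence Problem

### A. The Update Rules of DeepPrivacy

Let $X_t,W_t\in\mathbb R^{d\times n}$ hold the local parameters and noises as columns, and let $Y_t=X_t+W_t$. A bar denotes the average of the columns. Both versions of DeepPrivacy have the form

$$X_{t+1}=Y_t\mathcal A-\gamma\,g_tB,\tag{3}$$

where column $i$ of $g_t$ is $\nabla F_i(q_i^t,\xi_i^t)$ and $q_i^t$ is column $i$ of $Q_t$. The appendix of [1] uses $(Q_t,B)=(Y_t,I)$. The pseudocode, with the gradient step taken in the descent direction, uses $(Q_t,B)=(X_t,\mathcal A)$. Our theorems hold for both.

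### B. Problem Formulation

Define

$$S=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\overline Y_t)\|^2,\qquad D=\sum_{t=0}^{T-1}\mathbb E\big[f(\overline Y_t)-f(\overline X_{t+1})\big].$$

For $\varphi\in(0,1]$, [1, Theorem 1] asserts that

$$S\le\mathcal O\Big(\frac{D}{T\delta}\Big)+\mathcal O\Big(\frac{\varphi\,\mathcal U}{T\delta}\Big).\tag{4}$$

Without noise, and with $\delta$ the gap of the topology then in use, it asserts that

$$S\le\mathcal O\Big(\frac{f(\overline X_0)-f(x^*)}{T\delta}\Big).\tag{5}$$

Both are deduced from the intermediate claim [1, ineq. (37)], which reads

$$S\le\frac{D}{\gamma TP_1}+\frac{\gamma L\sigma^2}{2nP_1}+\frac{\gamma^2L^2n(\sigma^2+3\varsigma^2)}{\delta P_1P_2}+\frac{L^2dn\,\varphi\,\mathcal U}{2T\delta P_1P_2}.\tag{6}$$

Here $P_2=1-6z$ and $P_1=\frac12-3z/P_2$, where $z=nL^2\gamma^2/\delta$. Both must be positive, that is, $z<1/12$. The deduction fixes

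$$\gamma=\sqrt{\frac{\delta}{\mathcal CnL^2}}\tag{7}$$

for a constant $\mathcal C>12$, absorbs $n$, $L$, and $d$ into $\mathcal O(\cdot)$, and discards the two middle terms of (6).

## V. Convergence Analysis

### A. The Bound with DP Noise

Under (2) and (7), the quantity $\mathcal U/(T\delta)$ is a fixed multiple of $G^2$. This observation is enough to prove (4).

**Theorem 1.** Let $\varphi\in(0,1]$, and let the noise and learning rate be given by (2) and (7). For every $T\ge1$ and every constant $K\ge0$,

$$S\le KL\sqrt{\mathcal Cn\delta}\cdot\frac{D}{T\delta}+\frac{(1+K)\,\mathcal CnL^2}{\kappa^2\varphi}\cdot\frac{\varphi\,\mathcal U}{T\delta}.\tag{8}$$

In particular, (4) holds.

Since $\delta\le1$ and $\varphi\ge1/n$, the two coefficients are at most $KL\sqrt{\mathcal Cn}$ and $(1+K)\mathcal Cn^2L^2/\kappa^2$. These bounds are uniform in $T$, $\varphi$, and the topology. Some dependence on $\kappa$ is unavoidable (Example 1).

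For $K=1/P_1$, the first term of (8) equals the first term of (6). The second term of (8) is then at most the last term of (6) whenever $\varphi d\kappa^2\ge3\mathcal C$, because $2P_2(1+P_1)\le3$. For scale, the experiments of [1] have $n\le32$, $\kappa^2>90$, and a 4-MB model.

### B. General Learning Rates and Noise Levels

The case $K=0$ shows that, at the parameters (2) and (7), inequality (4) already follows from the bound on the gradients. To exhibit a trade-off between noise and connectivity, the parameters must be free to vary.

**Theorem 2.** Let $0<\gamma\le1/L$, and let the levels $\phi_t\ge0$ be arbitrary. Put $b=\varsigma$ if $\gamma L\le\delta/2$, and $b=G$ otherwise. Then

$$S\le\frac{2D}{\gamma T}+2L^2d\,\frac{\varphi\,\mathcal U}{T\delta}+R,\qquad R=\frac{\gamma L\sigma^2}{n}+\frac{2\gamma^2L^2\sigma^2}{\delta}+\frac{4\gamma^2L^2b^2}{\delta^2}.\tag{9}$$

The noise term is smaller than that of (6) by a factor of order $n$.

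**Corollary 1.** Let $0<\gamma\le1/L$.

1) If no device adds noise, then

$$S\le\frac{2\,(f(\overline X_0)-f(x^*))}{\gamma T}+R.\tag{10}$$

Under (7), this is (5) with the additional term $R$. If $\sigma=\varsigma=0$, then $R$ can be deleted and (5) holds as printed.

2) If $n\delta\ge2/3$ and $z<1/12$, then (6) holds with its stated constants.

With $\gamma=1/(L\sqrt T)$, the right-hand side of (10) is $\mathcal O(1/\sqrt T)$. The proofs are given in the Appendix.

## VI. Evaluation of the Remaining Claims

### A. Necessity of the Variance Terms

**Example 1.** This example refutes (5) for both update rules and every topology. Let $d=1$, $0<\gamma\le1$, and

$$F_i(x,\xi)=1-\cos(x-a)+\xi x,$$

where $\xi$ is a uniform random sign. The assumptions hold with $L=\sigma=1$, $\varsigma=0$, and $G^2=2$. By (3), $\overline Y_{t+1}-a=m_t-\gamma\overline\xi_t$, where $\overline\xi_t$ is the average of the $n$ signs of round $t$ and $m_t$ is independent of it. Hence

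$$\mathbb E f'(\overline Y_{t+1})^2=\frac{1-\mathbb E[\cos 2m_t]\cos^n(2\gamma/n)}2\ge\frac{1-\cos^n(2\gamma/n)}2=:c>0.$$

Thus $S\ge c/2$ for all $T\ge2$ and all noise levels, whereas the right-hand side of (5) tends to $0$. For $a=0$ that side equals $0$, so letting $\gamma$ depend on $T$ does not help. (The appendix of [1] supposes in passing that round $T$ reaches $x^*$, but the theorem has no such hypothesis.)

Smoothness also gives $|\mathbb E[f(\overline Y_t)-f(\overline X_t)]|\le\phi_t^2/2$, so $|D|\le2+\mathcal U/2$ by telescoping. Letting $T\to\infty$ and then $\kappa\to0$ in (2) shows that (4) cannot hold with constants independent of $\kappa$. ■

**Example 2.** This example refutes (4) for $\varphi<1$ when each DP device uses its sampled gradient norm in place of $G$ in (2). Give the DP devices the zero loss, and give the other $k\ge1$ devices the loss of Example 1. Then $\mathcal U=0$ and $|D|\le2$, so the right-hand side of (4) tends to $0$. The preceding calculation, now with $k$ signs, gives $S\ge(k/n)^2(1-\cos^k(2\gamma/n))/4$ for all $T\ge2$. ■

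### B. Necessity of the Squared Spectral Gap

The derivation of [1, ineq. (30)] bounds the squared norm of a sum of gradient terms by the sum of their squared norms. This is why (6) has $\varsigma^2/\delta$ where (9) has $b^2/\delta^2$.

**Example 3.** This example shows that (6) can fail when $n\delta$ is small. In the spirit of the lower bound in [3], we align the heterogeneity with an eigenvector. Take a ring with $6\mid n$ and lazy Metropolis weights. Then $\delta=\sin^2(\pi/n)$, and $v_i=\cos(2\pi i/n)$ is a mean-zero eigenvector with eigenvalue $\rho=1-\delta$. The set $J=\{i:v_i\le-\frac12\}$ has density $\theta\ge\frac13$.

Let $\gamma=\delta$, and take $T$ so large that $\rho^T\le\frac12$ and $s=1/(4\delta T)<\frac13$. Use no noise, $B=I$, and the exact gradients

$$f_i'(x)=-s-v_i+\mathbf 1_{\{i\in J\}}\min\{\max\{x,0\},1\}.$$

The assumptions hold with $L=1$, $\sigma=0$, $\varsigma=2$, and $G=3$, and $x^*=s/\theta$. For $t\le T$ we claim that

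$$x_i^t=\frac t{4T}+(1-\rho^t)v_i .$$

Concavity gives $1-\rho^t\ge t/(2T)$, so this expression is nonpositive for $i\in J$. Every gradient at these points is therefore $-s-v_i$, and the claim follows from (3) by induction.

Consequently $\overline X_t=t/(4T)$, $D\le s/4$, and $S\to\theta^2/48\ge1/432$ as $T\to\infty$. The upper limit of the right-hand side of (6) is at most $12n\delta/(P_1P_2)$. Since $z=n\delta\to0$, this is below $1/432$ for large $n$. ■

## VII. Conclusion

At the parameters of the original appendix, the DP bound for DeepPrivacy follows from the bounded-gradient assumption in a few lines. For general parameters, one scalar inequality and one descent step give an explicit bound for both update rules. The noise-free bound holds once its variance terms are restored and is false without them.

## References

[1] C.-W. Ching, H.-S. Huang, C.-A. Yang, Y.-C. Liu, and J.-J. Kuo, "Efficient communication topology via partially differential privacy for decentralized learning," with technical appendix, 2021.

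[2] X. Lian *et al.*, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," in *NeurIPS*, 2017.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *ICML*, 2020.

[4] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," *arXiv:2606.09154*, 2026.

[5] H. Tang, S. Gan, C. Zhang, T. Zhang, and J. Liu, "Communication compression for decentralized training," in *NeurIPS*, 2018.

[6] Z. Zhu, Y. Huang, X. Wang, and J. Xu, "PrivSGP-VR: Differentially private variance-reduced stochastic gradient push with tight utility bounds," in *IJCAI*, 2024.

[7] Y. Fan, W. Luo, and J. Zhang, "Private decentralized optimization with noise reduction and bias correction," *arXiv:2609.27658*, 2026.

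[8] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

[9] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[10] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," *arXiv:2110.09993*, 2021.

## Appendix

Since $\mathcal A\mathbf 1=B\mathbf 1=\mathbf 1$, averaging the columns of (3) gives

$$\overline X_{t+1}=\overline Y_t-\gamma\,\overline g_t.\tag{11}$$

### A. Proof of Theorem 1

By Assumption 1 and Jensen's inequality, $\|\nabla f\|\le G$ everywhere and $\mathbb E\|\overline g_t\|\le G$. Thus $S\le G^2$, and $f$ is $G$-Lipschitz, so (11) gives $D\ge-T\gamma G^2$. By (2) and (7), $\mathcal U/T=\kappa^2G^2\delta/(\mathcal CnL^2)$. Therefore

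$$S-\frac{KD}{\gamma T}\le(1+K)G^2=\frac{(1+K)\,\mathcal CnL^2}{\kappa^2}\cdot\frac{\mathcal U}{T\delta}.$$

Since $1/\gamma=L\sqrt{\mathcal Cn\delta}/\delta$, this is (8). □

### B. Proof of Theorem 2

For a sequence $M=(M_t)$ of random $d\times n$ matrices, define the mean-square norm

$$\|M\|_T^2=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\|M_t\|_F^2 .$$

We identify a vector with the matrix whose $n$ columns all equal it. With $P=I-\mathbf 1\mathbf 1^\top/n$, the decomposition $M=\overline M+MP$ is orthogonal. Let $H_t$ have columns $\nabla f_i(q_i^t)$, and put $N_t=g_t-H_t$. Given $X_t$ and $W_t$, the columns of $N_t$ are independent and centered, with second moments at most $\sigma^2$.

The proof bounds a single number $e\ge0$, which is finite by Assumption 1:

$$e^2=\|XP\|_T^2+\|W\|_T^2,\qquad\text{where }\ \|W\|_T^2=d\varphi\,\mathcal U/T.$$

Since $W_t$ is centered given $X_t$, both $Y-\overline Y=XP+WP$ and $X-\overline Y=XP-\overline W$ have norm at most $e$. So for either update rule, $H$ is within $Le$ of the sequence with columns $\nabla f_i(\overline Y_t)$. Taking the two orthogonal components and using Assumption 1, we get

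$$\|\overline H-\nabla f(\overline Y)\|_T\le Le,\qquad \|HP\|_T\le\min\{Le+\varsigma,\;G\}.\tag{12}$$

In particular, $\gamma\|HP\|_T\le\frac\delta2e+\gamma b$ by the definition of $b$.

*1) Consensus.* The projection $P$ commutes with $\mathcal A$ and $B$, so

$$X_{t+1}P=(Y_tP\mathcal A-\gamma H_tPB)-\gamma N_tPB.$$

The last term is orthogonal in mean square to the bracket. Also, $\|YP\mathcal A\|_T\le(1-\delta)e$, and $B$ has operator norm $1$. Because $X_0P=0$, the norm of $(X_tP)$ is at most that of $(X_{t+1}P)$. Hence

$$
\begin{aligned}
e^2&\le\Big(\big(1-\tfrac\delta2\big)e+\gamma b\Big)^2+\gamma^2\sigma^2+\|W\|_T^2\\
&\le\big(1-\tfrac\delta2\big)e^2+\frac{2\gamma^2b^2}\delta+\gamma^2\sigma^2+\|W\|_T^2,
\end{aligned}
$$

where the second line uses convexity of the square with weights $1-\frac\delta2$ and $\frac\delta2$. Rearranging gives

$$e^2\le\frac{4\gamma^2b^2}{\delta^2}+\frac{2\gamma^2\sigma^2}\delta+\frac{2d\varphi\,\mathcal U}{T\delta}.\tag{13}$$

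*2) Descent.* By (11), $L$-smoothness, $\mathbb E\|\overline N_t\|^2\le\sigma^2/n$, and $\gamma L\le1$,

$$
\begin{aligned}
\mathbb E\big[f(\overline X_{t+1})-f(\overline Y_t)\big]
&\le-\gamma\,\mathbb E\langle\nabla f(\overline Y_t),\overline H_t\rangle+\frac\gamma2\mathbb E\|\overline H_t\|^2+\frac{\gamma^2L\sigma^2}{2n}\\
&=\frac\gamma2\,\mathbb E\Big[\|\overline H_t-\nabla f(\overline Y_t)\|^2-\|\nabla f(\overline Y_t)\|^2\Big]+\frac{\gamma^2L\sigma^2}{2n}.
\end{aligned}
$$

Averaging over $t$ and using (12), we obtain

$$S\le\frac{2D}{\gamma T}+\frac{\gamma L\sigma^2}n+L^2e^2.\tag{14}$$

Substituting (13) proves (9). □

### C. Proof of Corollary 1

1) Without noise, $D$ telescopes to $f(\overline X_0)-\mathbb Ef(\overline X_T)\le f(\overline X_0)-f(x^*)$, which gives (10). Under (7), $2/\gamma\le2L\sqrt{\mathcal Cn}/\delta$. If $\sigma=\varsigma=0$, all devices take the same gradient step from the same point in every round. Then $e=0$, and (14) gives (10) without $R$.

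2) The hypotheses give $\gamma^2L^2<\delta/(12n)\le\delta^2/8$, so $b=\varsigma$. The right-hand side of (9) is at least $S\ge0$, so we may multiply it by $1/(2P_1)\ge1$. The terms in $D$ and $\gamma L\sigma^2$ become those of (6). The other terms are at most their counterparts in (6), because $P_2\le1$, $n\ge2$, and $2/\delta\le3n$. □

### D. Noise Scaled by the Sampled Gradient

Consider the pseudocode rule $(Q_t,B)=(X_t,\mathcal A)$ in which DP device $i$ uses the level $\kappa\gamma\|g_i^t\|$. Example 2 rules out (4). However, (9) still holds after replacing $d\varphi\,\mathcal U/T$ by $\|W\|_T^2$ and adding $2L\sigma\|W\|_T/n$ to the right-hand side.

Indeed, $N_t$ is centered given $X_t$, and the columns of $W_t$ are independent and centered given $X_t$ and $g_t$. The orthogonality relations behind (12) and (13) therefore remain valid. The descent step gains the single term

$$-\gamma\,\mathbb E\langle\nabla f(\overline Y_t),\overline N_t\rangle=-\gamma\,\mathbb E\langle\nabla f(\overline Y_t)-\nabla f(\overline X_t),\overline N_t\rangle .$$

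By the Cauchy–Schwarz inequality, its average over $t$ is at most $\gamma L\|\overline W\|_T\|\overline N\|_T\le\gamma L\sigma\|W\|_T/n$. Multiplying by $2/\gamma$ gives the stated addition. □
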